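# Online routing and the complexity of approximate equilibria in multiplayer multicommodity flows

Claude

*Autonomous unpublished manuscript*

**Abstract** In the MULTIPLAYER MULTICOMMODITY FLOW PROBLEM, players route demands in their own networks and pass flow to one another under contracts. Safe instances are known to have equilibria. We ask how well these can be approximated in polynomial time, when a player's cost is compared with her best routing inside a $1/\beta$ share of her capacities.

We show that efficient online routing algorithms for the individual players yield an approximate equilibrium with the same guarantees, up to a factor $1+\varepsilon$, for any contracts with piecewise linear conversion functions. Conversely, for every fixed path system with uncapacitated backup paths, a guarantee that is impossible online is PPAD-hard to achieve in instances built from copies of that system and auxiliary players with trivial networks. As consequences, the best $\beta$ is logarithmic for networks with polynomially bounded integer data that can carry twice their maximal demands, and it is the harmonic number $H_n$ for $n$ parallel links with restricted access and a backup. The hardness results use piecewise linear conversions. They hold for linear conversions if the auxiliary players must be exactly optimal, as they are in our algorithm.

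**Keywords** multicommodity flows · equilibria · online algorithms · PPAD

## 1 Introduction

The MULTIPLAYER MULTICOMMODITY FLOW PROBLEM (MMFP) was introduced by Bernáth et al. [5]. Each player solves a minimum cost multicommodity flow problem, and the flow that she puts on certain arcs becomes a demand for another player. It is shown in [5] that every safe instance has an equilibrium. The proof uses Kakutani's theorem and gives no algorithm. Király and Pap [12] studied exact equilibria in the wider class of linear service-providing games. They proved PPAD-completeness, and gave a polynomial algorithm for the case when every strong component of the provider digraph is a cycle.

This leaves the question of how close to equilibrium one can get efficiently when the contracts are arbitrary. We measure the distance by resource augmentation, in the manner of Roughgarden and Tardos [14]. The answer depends on a problem that involves a single player and no contracts: how well can she route her demands if they arrive one at a time and her decisions are irrevocable? We give reductions in both directions. Online algorithms can be combined into an algorithm for approximate equilibria. For fixed path systems with backups, every online lower bound can be turned into a PPAD-hardness proof with the same parameters.

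The second direction may be unexpected. An online lower bound rests on ignorance of the future, whereas here the whole instance is known and has an exact equilibrium. If we build the online adversary into the contracts, then it becomes continuous, and the player can escape by choosing a flow on which it is undecided. We show that a modest number of copies of the adversary can be coupled so that making all of them undecided is PPAD-hard.

Sharp approximation thresholds are known for several individual PPAD problems, see e.g. [9,11,7]. We are not aware of earlier results of this kind for MMFP, or of a general transfer from competitive ratios to such thresholds. A transfer in a similar spirit, from nonexistence of approximate equilibria to NP-hardness in congestion games, is due to Christodoulou et al. [8].

Several of our tools have precedents. The inner loop of our algorithm climbs through the pieces of a monotone map by linear programming, as Besting, Hoefer and Huth [6] do for financial networks. Our map, however, is not given in advance. Exponential arc prices come from [1,2], and the load balancing bounds of Section 4 are fractional forms of those of Azar, Naor and Rom [3]. Lemma 3 is a cubical relative of the theorem of Gao et al. [10] on three-coloured simplices in high dimension. Obtaining negation from a known total goes back to Berkowitz [4].

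The rest of this section contains the definitions. In Section 2 we give the algorithm, and derive a logarithmic guarantee for general networks with spare capacity. Section 3 proves the equivalence for fixed path systems. In Section 4 we show that the logarithm is necessary, find the exact threshold for parallel links, and show that spare capacity is needed. One case is left open: our lower bounds do not cover linear conversion functions when the auxiliary players are granted the same tolerance as the others.

### 1.1 Definitions and notation

Each player $i\in I$ has a digraph $D^i=(V,A^i)$, and the arc sets are disjoint. An arc $a$ has a capacity $u_a>0$ and a cost $c_a\ge0$, in which we include any contract price. Players have *normal demands*, each with a source, a sink and a fixed value.

Some arcs are *contractual*. A load $x_a$ on a contractual arc $a=st$ creates a demand $k_a$ of value $f_a(x_a)$ from $s$ to $t$ for a specified other player. The *conversion function* $f_a:[0,u_a]\to\mathbb R_+$ is continuous and nondecreasing, with $f_a(0)=0$ and $f_a(x)\ge x$. We assume that it is piecewise linear and given by its breakpoints. The instance is *linear* if every $f_a$ is linear. All data are rational.

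A *routing* of a demand vector $d$ sends exactly $d_k$ units along paths from the source to the sink of each demand $k$. In a *feasible solution* every player routes her normal and induced demands within her capacities. The *maximal value* $\bar d_k$ is the value of $k$ if $k$ is normal, and $f_a(u_a)$ if $k=k_a$. The instance is *safe* if every player can route all her maximal values together. A player is *doubly safe* if she can route twice these values.

A player is a *relay* if each of her demands has exactly one path. She is a *valve* if she has a single demand and her network consists of internally disjoint paths between its ends. Relays and valves are called *elementary*.

### 1.2 Approximate equilibria and online algorithms

For a given player and $\beta\ge1$, let $\mathrm{opt}_\beta(d)$ be the minimum cost of a routing of $d$ within the capacities $u/\beta$. It is $+\infty$ if there is no such routing. This function is nondecreasing in $d$ and in $\beta$, and

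$$\mathrm{opt}_\beta(\lambda d)=\lambda\,\mathrm{opt}_{\lambda\beta}(d)\qquad(\lambda\ge1).\tag{1}$$

**Definition 1** Let $\alpha,\beta\ge1$. A routing of $d$ is *$(\alpha,\beta)$-optimal* if it respects the capacities $u$ and costs at most $\alpha\,\mathrm{opt}_\beta(d)$. A feasible solution is an *$(\alpha,\beta)$-equilibrium* if every player's routing is $(\alpha,\beta)$-optimal.

Thus demands and capacities are met exactly, and only the deviations are restricted. We write *exactly optimal* for $(1,1)$-optimal. The equilibria of [5] are the $(1,1)$-equilibria, so by [5, Theorem 2] a safe instance has an $(\alpha,\beta)$-equilibrium for all $\alpha,\beta\ge1$.

**Definition 2** An *online algorithm* for a player receives requests $(k,q)$, where $k$ is one of her demands and $q>0$ is rational. The requests for $k$ total at most $\frac32\bar d_k$. It answers each request at once and irrevocably with a flow of value $q$ for $k$. It is *$(\alpha,\beta)$-competitive* if after each answer the accumulated flow is an $(\alpha,\beta)$-optimal routing of the totals requested.

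Online algorithms are deterministic. Their running time is measured in the size of the instance and of the requests so far.

## 2 Calculating approximate equilibria

### 2.1 Reduction to online routing

An online algorithm never withdraws flow, so the demands that it creates for others never decrease. This suggests passing demands around until they settle. With cyclic contracts that process need not terminate. We therefore reserve flow slightly ahead of need, and use linear programming to decide how much of it to use.

**Theorem 1** *Consider a safe instance in which every nonelementary player $i$ has a polynomial-time $(\alpha_i,\beta_i)$-competitive online algorithm, and let $0<\varepsilon\le\frac12$. In time polynomial in the input size and $1/\varepsilon$, one can find a feasible solution in which every nonelementary player $i$ is $((1+\varepsilon)\alpha_i,(1+\varepsilon)\beta_i)$-optimal and every elementary player is exactly optimal.*

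*Proof* Let $m$ be the number of arcs, let $\theta=\varepsilon/3$, and let $N$ be the least power of two with $N\ge m/\theta$.

For each demand $k$ we keep an ordered list of paths with positive amounts, whose sum is denoted by $b_k$. For a relay, the list is the unique path with amount $\bar d_k$. For a valve, it consists of her paths in order of cost, each with its bottleneck capacity. In both cases $b_k\ge\bar d_k$, by safety. The other lists are initially empty. For $0\le s\le b$, let $x(s)$ be the load vector obtained by routing the first $s_k$ units of every list.

We use variables $v=(s,z)$, with a coordinate $z_a\in[0,u_a]$ for each contractual arc. Define a nondecreasing map $F$ by

$$F_k(v)=\bar d_k\ \ (k\text{ normal}),\qquad F_{k_a}(v)=f_a(z_a),\qquad F_a(v)=x_a(s).$$

Every coordinate has a *current interval*. For $z_a$ this is a linear piece of $f_a$, initially the first. For $s_k$ it is initially $\{0\}$, and later the part of $[0,b_k]$ occupied by one entry of the list. On the product of the current intervals $F$ is affine. Let $Q$ be the polytope of points in this product with $v\le F(v)$. Initially $0\in Q$. Since $F$ is nondecreasing, $Q$ is closed under coordinatewise maximum. Hence it has a greatest element, which we find by maximizing the sum of the coordinates.

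Every point of $Q$ satisfies $x(s)\le u$. For a relay this follows from $s_k\le\bar d_k$ and safety, and for a valve from the choice of the list. The lists of any other player will be part of the flow of her online algorithm.

**Step 1.** Compute the greatest element $v$ of $Q$. If $v=F(v)$, stop. Otherwise choose a coordinate $j$ with $v_j<F_j(v)$.

**Step 2.** If $j$ is a demand $k$ with $s_k=b_k$, let $\Delta=F_k(v)$, and let $q$ be the largest number of the form $2^t$, $t\in\mathbb Z$, with $q\le\theta\Delta$. Give the request $(k,q)$ to the owner of $k$. Decompose the answer into at most $m$ paths, round their amounts down to multiples of $q/N$, and append those with positive amounts to the list.

**Step 3.** Replace the current interval of $j$ by the next one, and go to Step 1.

In Step 1, $v_j$ is the right end of its interval, since otherwise it could be increased within $Q$. In Step 2 the owner is nonelementary, because $b_k<\Delta\le\bar d_k$. The next interval in Step 3 exists: for a demand this is ensured by Step 2, and for an arc we have $z_a<x_a(s)\le u_a$. The old point $v$ belongs to the new polytope, so $v$ and $F(v)$ never decrease.

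Let $r_k$ be the total requested for $k$. Rounding loses at most $mq/N\le\theta q$, so $b_k\ge(1-\theta)r_k$. Just after a request we therefore have $r_k\le\Delta/(1-\theta)+\theta\Delta\le(1+\varepsilon)\Delta$. Consequently

$$r_k\le(1+\varepsilon)F_k(v)\le\tfrac32\bar d_k\tag{2}$$

holds throughout, and all requests are legal.

At termination $v=F(v)$, so $x(s)$ is a feasible solution with demand values $s$. Elementary players are exactly optimal by the choice of their lists. By (2) and (1), the cost of any other player $i$ is at most

$$\alpha_i\,\mathrm{opt}_{\beta_i}(r)\le\alpha_i\,\mathrm{opt}_{\beta_i}((1+\varepsilon)s)=(1+\varepsilon)\alpha_i\,\mathrm{opt}_{(1+\varepsilon)\beta_i}(s).$$

It remains to bound the running time. Let $E\ge0$ be the least integer such that $q/N\ge2^{-E}$ for all requests so far. Let $\Gamma$ be a common denominator of the input numbers and of the slopes and intercepts of the conversion functions. Up to sign, the coefficients of the inequalities defining $Q$ are $0$, $1$ and these slopes. The right-hand sides are multiples of $2^{-E}/\Gamma$. Since $v$ is a vertex, Cramer's rule gives $\Delta\ge2^{-E-p}$, where $p$ is polynomial in the input size and independent of $E$.

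A request therefore increases $E$ by at most $p+\log_2(N/\theta)+2$. Successive requests for the same demand do not decrease in size, so only the first can increase $E$. Thus $E$ remains polynomially bounded.

Each request increases $b_k$ by at least $(1-\theta)q\ge\theta\Delta/4>\theta b_k/4$. After the first request, $2^{-E}\le b_k\le\frac32\bar d_k$. Hence there are polynomially many requests and intervals, and every iteration advances one interval. □

### 2.2 General networks

**Theorem 2** *Consider safe instances in which every nonelementary player is doubly safe, has at most $m$ arcs, and has integer costs and capacities not exceeding $W$. For $0<\varepsilon\le\frac12$, a $(1+\varepsilon,O(\log(2mW)))$-equilibrium with exactly optimal elementary players can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof* By Theorem 1 it suffices to give a $(1,\beta)$-competitive algorithm for one such player, with $\beta=O(\log(2mW))$. Let $\eta=1/(2m^2W)$, let $\ell$ be the least integer with $\eta2^\ell>mW^2+1$, and put $\beta=8\ell$ and $\tau_a=2u_a/\beta$. At load $x_a$, the *price* of $a$ is

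$$y_a=\eta\,2^{\lfloor x_a/\tau_a\rfloor}.$$

In the first phase we send flow along a shortest path for the lengths $c+y$, and recompute the path whenever a price changes. The phase ends when some arc reaches load $\ell\tau_a=u_a/4$. All later flow is sent in proportion to a fixed routing of $\bar d$ with loads at most $u/2$. This adds at most $\frac34u$, so the capacities are respected. There are at most $m\ell$ price changes, and the algorithm is polynomial.

Consider any moment of the first phase, including its end. Let $d$ be the amounts routed, $x$ the loads and $y$ the prices, and suppose that $\mathrm{opt}_\beta(d)$ is finite. Each unit was sent on a path whose length at that time was at most the present distance between its ends. The prices paid on arc $a$ add up to at least $\tau_a(y_a-\eta)$. Comparing with an optimal routing, we get

$$c\cdot x+\sum_a\tau_a(y_a-\eta)\le\mathrm{opt}_\beta(d)+\frac1\beta\sum_au_ay_a .$$

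Since $2\eta\sum_au_a\le1/m$, it follows that

$$c\cdot x+\frac1\beta\Big(\sum_au_ay_a-\frac1m\Big)\le\mathrm{opt}_\beta(d).\tag{3}$$

If some $y_a\ge1/m$, then (3) gives $c\cdot x\le\mathrm{opt}_\beta(d)$. Otherwise every path has always had total price less than 1. As the costs are integers, only $c$-shortest paths have been used, and the same inequality holds.

Finally, $\beta\,\mathrm{opt}_\beta(d)\le mW^2$ whenever this value is finite, and then (3) implies $y_a\le mW^2+1$ for every $a$. This fails at the end of the first phase. From then on $\mathrm{opt}_\beta(d)=+\infty$, and only the capacities matter. □

## 3 Networks of a fixed type

### 3.1 The equivalence

**Definition 3** A *type* $R$ is a digraph with costs and capacities, where capacities may be infinite, together with a finite set of *kinds*. Each kind $\kappa$ has a list $\mathcal P_\kappa$ of paths with a common last node. At least one of these paths uses only arcs of infinite capacity.

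The online problem of $R$ has requests $(\kappa,q)$, with no bound on the totals. An answer splits $q$ among the paths of $\mathcal P_\kappa$. The value $\mathrm{opt}_\beta$ and competitiveness are defined using these paths. Note that $\mathrm{opt}_\beta$ is now finite and piecewise linear.

A *player of type $R$* owns one copy of the digraph and has any number of demands, each of some kind. A demand of kind $\kappa$ has a private source, and its sink is the last node of the paths in $\mathcal P_\kappa$. For each $P\in\mathcal P_\kappa$ it has an *access arc* of cost zero and infinite capacity from its source to the first node of $P$. Flow entering this arc continues along $P$. In an instance, each infinite capacity is replaced by a number that is at least twice the sum of the player's maximal values. Any arc may be contractual.

If each listed path is the only path between its ends, then this is an ordinary player of MMFP. That will be the case in Section 4. Otherwise the lists restrict the path sets in the path-flow formulation of [5]. This does not affect Theorem 1 or the existence of equilibria.

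An *$R$-instance* is a safe instance whose players are elementary or of type $R$. We consider two problems.

**(P1)** Given an $R$-instance, find an $(\alpha,\beta)$-equilibrium.

**(P2)** Given a linear $R$-instance, find an $(\alpha,\beta)$-equilibrium in which the elementary players are exactly optimal.

We use the same names when the instances range over another class.

**Theorem 3** *Fix a type $R$ and rational numbers $\alpha,\beta\ge1$.*

*(a) If $R$ has an $(\alpha,\beta)$-competitive online algorithm, even a noncomputable one, then for every fixed $\varepsilon>0$ problems (P1) and (P2) with parameters $((1+\varepsilon)\alpha,(1+\varepsilon)\beta)$ are solvable in polynomial time.*

*(b) Otherwise, (P1) and (P2) with parameters $(\alpha,\beta)$ are PPAD-hard, even with a constant number of nonelementary players.*

Part (a) follows from Theorem 1 and the next lemma. Indeed, an online algorithm for $R$ serves any player of type $R$, since making capacities finite can only increase $\mathrm{opt}_\beta$.

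**Lemma 1** *If $R$ has an $(\alpha,\beta)$-competitive algorithm, then for every rational $\lambda>1$ it has a polynomial-time $(\lambda\alpha,\lambda^2\beta)$-competitive algorithm.*

*Proof* Multiply the requests by $\lambda$, apply the given algorithm, and divide the answers by $\lambda$. For totals $r$, this keeps the loads at most $u/\lambda$ and, by (1), the cost at most $\alpha\,\mathrm{opt}_{\lambda\beta}(r)$.

Choose a rational $\delta>0$ such that $\delta$ times the number of kinds is at most $(1-1/\lambda)u_a$ for all $a$. Let $\mu=(\lambda-1)\delta$, and choose a positive integer $L$ such that $\delta+L\mu$ exceeds the sum of the finite capacities. Consider the finitely many sequences of requests of size $\mu$ in which each kind occurs at most $L$ times. The above guarantees form a finite system of rational linear inequalities in the answers to these sequences. The system is solvable, so it has a rational solution, which we store as a table.

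For each kind, send the first $\delta$ units on a cheapest listed path. Divide the next $L\mu$ units into blocks of size $\mu$. Request each block from the table when it is first needed, and use it proportionally. Send all further units on a cheapest listed path of infinite capacity. The capacities are respected.

Let $d$ be the totals received and $r$ the totals requested from the table. Put $e=\min(d,\delta)$ and $d'=\min(d,\delta+L\mu)$ coordinatewise, so that $r+e\le\lambda d'$. Deleting $e$ from any routing of $r+e$ saves at least the cost of our first part. Hence the first two parts cost at most

$$\alpha\,\mathrm{opt}_{\lambda\beta}(r+e)\le\lambda\alpha\,\mathrm{opt}_{\lambda^2\beta}(d').$$

Any routing of $d$ within the capacities sends at least $d-d'$ on paths of infinite capacity. Deleting this amount shows that the third part costs at most $\mathrm{opt}_{\lambda^2\beta}(d)-\mathrm{opt}_{\lambda^2\beta}(d')$. The lemma follows by adding the two bounds. □

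The rest of this section proves part (b).

### 3.2 Finite adversaries

A *state* records the accumulated flow for each pair $(\kappa,P)$ with $P\in\mathcal P_\kappa$. It is *good* if it is an $(\alpha,\beta)$-optimal routing of its totals. The good states form a closed set $G$ containing $0$.

**Definition 4** An *adversary* consists of a number $T$ of rounds, a finite menu of requests, a rational precision $\delta>0$, and a Boolean circuit for each round. At the start of a round it is shown an *estimate*, that is, a vector of nonnegative multiples of $\delta$ within $\delta$ of the state in every coordinate. From the estimates so far, the circuit chooses a request from the menu or passes. The adversary *wins* if, for all answers and all estimates, the state after round $T$ is not good.

Let $J=\lceil Tq_{\max}/\delta\rceil$, where $q_{\max}$ is the largest request on the menu. The *size* of the adversary is $J$ plus the length of its description.

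**Lemma 2** *If $R$ has no $(\alpha,\beta)$-competitive online algorithm, then there is a winning adversary.*

*Proof* Enumerate all requests, and let $\mathcal M_n$ consist of the first $n$ of them and the pass. Let $Y(r)$ be the simplex of answers to $r$, with $Y(\text{pass})=\{0\}$. Define

$$\varphi_{n,0}(x)=\mathrm{dist}_\infty(x,G),\qquad\varphi_{n,t+1}(x)=\max_{r\in\mathcal M_n}\ \min_{y\in Y(r)}\varphi_{n,t}(x+y).$$

These functions are nonnegative, 1-Lipschitz in the maximum norm, and nondecreasing in $n$ and $t$. Let $Z\subseteq G$ be the set where all of them vanish.

Take $x\in Z$ and a request $r$. For large $n$, the sets $\{y\in Y(r):\varphi_{n,n}(x+y)=0\}$ are nonempty, compact and nested. So some answer $y$ has $x+y\in Z$. If $0\in Z$, staying in $Z$ would be a competitive algorithm. Hence $\varphi_{n,T}(0)>0$ for some $n$ and $T$.

Choose $\delta<\varphi_{n,T}(0)/(2T)$. With $t+1$ rounds left and estimate $\hat x$, the adversary plays a maximizer in the definition of $\varphi_{n,t+1}(\hat x)$. For the true state $x$ and any answer $y$,

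$$\varphi_{n,t}(x+y)\ge\varphi_{n,t+1}(\hat x)-\delta\ge\varphi_{n,t+1}(x)-2\delta .$$

Thus the final state has positive distance from $G$. Only finitely many estimates can occur, so the strategy is given by circuits. □

### 3.3 Rounding all coordinates but one

A *linear circuit* uses rational constants, addition, maximum, and multiplication by rational constants. Write $[z]=\min(1,\max(0,z))$, and call a number *fractional* if it lies in $(0,1)$. We reduce from the following problem, which is PPAD-hard by Mehta [13, Theorem 14, Remark 11 and Section 5].

BROUWER: given a linear circuit computing $\Phi:[0,1]^2\to[0,1]^2$ and a rational $\xi\in(0,1]$ in binary, find $w$ with $\|\Phi(w)-w\|_\infty\le\xi$.

**Lemma 3** *From an instance of BROUWER and an integer $n$ in unary, one can construct in polynomial time a linear circuit $\rho:[0,1]^n\to[0,1]^n$ with the following properties.*

*(i) If $z_j\in\{0,1\}$, then $\rho_j(z)=z_j$.*

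*(ii) From any rational $z$ for which $\rho(z)$ has at least two fractional coordinates, a solution of the instance can be computed in polynomial time.*

*Proof* First let $n=2$. Put $w'_j=3z_j-1$, $w_j=[w'_j]$, and

$$\rho_j(z)=\Big[\frac12+\frac{w'_j-\Phi_j(w)}{\xi}\Big].$$

The numerator is at most $-1$ if $z_j=0$ and at least $1$ if $z_j=1$, which gives (i). Suppose that both outputs are fractional. Since $\Phi_j(w)\in[0,1]$, we have $|w_j-\Phi_j(w)|\le|w'_j-\Phi_j(w)|<\xi/2$ for both $j$. So $w$ is a solution.

For general $n$, apply this map successively to all pairs of coordinates, each time replacing the pair by its image. A coordinate that has reached $0$ or $1$ never changes again. If two coordinates are fractional at the end, then they were both fractional just after their own pair was processed. That step yields a solution. □

### 3.4 Computing with contracts

Contracts transmit only nondecreasing functions of loads, so we represent a quantity together with its negative. Call a feasible solution *admissible* if the elementary players meet the requirement of the problem in question. This means that they are $(\alpha,\beta)$-optimal for (P1) and exactly optimal for (P2).

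An *adder* is a relay of the following form. She has a path, her *trunk*, with a normal demand of value at least 1 between its ends. For each contractual demand from $s$ to $t$, she has an arc from $s$ to the start of the trunk and an arc from its end to $t$. Her costs are zero. Her arcs have a common integer capacity, which is at least the sum of her maximal values. The load of the trunk is the sum of her demands.

To *tap* a trunk, or a path of a valve, is to insert into it a contractual arc with two new endnodes, cost zero and the capacity of the path. A path may be tapped any number of times.

A real function $y$ of the admissible solution is *carried* if some trunk always has load $o+\lambda y$, for specified constants $o$ (the *offset*) and $\lambda\ge1$ (the *scale*). For (P1) all scales will be 1. The function is *known* if both $y$ and $-y$ are carried. By passing a load through one more adder, we can raise the offset and the capacity and make the offset a positive integer. We do this without further mention.

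**Lemma 4** *The following can be achieved by adding safe elementary players, with only linear conversions in the case of (P2).*

*(i) The outputs of a linear circuit with known inputs become known.*

*(ii) Let $b$ be known with values in $[0,1]$, and let $q>0$ be rational. A prescribed player receives a contractual demand with prescribed ends and maximal value $q$. Its value $d$ is $0$ when $b=0$ and $q$ when $b=1$, and $-d$ is carried.*

*A sequence of these operations takes time polynomial in their total description and the encoding length of $\beta$.*

*Proof* (i) A trunk with only its normal demand carries every constant. Negating a known quantity exchanges its two trunks. Moreover,

$$\max(y,y')=y'+\max(y-y',0),\qquad-\max(y,0)=\min(-y,0).$$

So it suffices to show that carried quantities are closed under positive linear combinations and under the maps $\max(\cdot,0)$ and $\min(\cdot,0)$.

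For (P1), let a trunk of capacity $u$ have load $X=o+y\ge1$, and let $g$ be continuous, nondecreasing and piecewise linear. Tap the trunk with the conversion

$$f(X)=uX\quad(0\le X\le1),\qquad f(X)=u+g(X-o)-g(1-o)\quad(1\le X\le u).$$

Then $f(X)\ge X$, and the induced demand is $g(y)$ plus a constant. An adder sums such demands.

For (P2), let two trunks have loads $o+\lambda y$ and $o'+\lambda'y'$, and let $w,w'>0$. Tap them with multipliers $\Lambda w/\lambda$ and $\Lambda w'/\lambda'$, where $\Lambda\ge1$ is the least power of two making both at least 1. An adder receiving the two demands carries $wy+w'y'$ with scale $\Lambda$. A single term is treated in the same way. Next, tap a trunk of load $o+\lambda y$ and capacity $u$ with multiplier 1, and give the demand to a valve with two paths, of costs $0,1$ and capacities $o,u$. Their loads are $o+\lambda\min(y,0)$ and $\lambda\max(y,0)$. We tap each of them into an adder.

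(ii) Let $b$ be carried by a trunk of load $o+\lambda b$ and capacity $u\ge o+\lambda$. We tap it into a valve.

For (P1), put $M=\lceil\beta o+q+u\rceil$. The conversion is the identity on $[0,o]$, rises linearly to $M$ at $o+1$, and is constant afterwards. The valve has two paths, of costs $0,1$ and capacities $M-q,\ q$. If $b=0$, her demand is $o\le(M-q)/\beta$, so $\mathrm{opt}_\beta=0$ and the second path is empty. If $b=1$, her demand is $M$ and both paths are full.

For (P2), first multiply the load so that $\lambda\ge q$, and then tap it with multiplier 1. The valve has three paths, of costs $0,1,2$ and capacities $o+\lambda-q,\ q,\ u$. The third path is never used. The second is empty if $b=0$ and full if $b=1$.

In both cases, insert into the second path a contractual arc with the prescribed ends, capacity $q$ and the identity conversion. Then $-d$ equals the load of the first path minus the valve's demand. That demand is an increasing affine function of $b$, and $-b$ is carried. Tapping the first path therefore allows us to carry $-d$. For (P1) we scale $-b$ in this step by a function $g$ that is constant outside $[-1,0]$.

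Finally we bound the numbers. The scales depend only on the circuit constants and the values $q$, and their logarithms are polynomially bounded. Offsets and adder capacities are integers. Each step multiplies the largest of them by a factor that is polynomially bounded in terms of $\beta$, the scales, and the circuit constant or value $q$ used. Hence all numbers have polynomial length. □

### 3.5 PPAD-hardness

**Proposition 1** *Given a type $R$, a winning adversary for $(\alpha,\beta)$ with $T$ rounds, and an instance of BROUWER, one can construct in polynomial time an instance of (P1), and one of (P2), with $T+1$ players of type $R$. Any rational solution of either instance yields a solution of BROUWER in polynomial time.*

*Proof* Take $T+1$ players of type $R$ on disjoint node sets. Each has one contractual demand of kind $\kappa$ and maximal value $q$ for every round and every request $(\kappa,q)$ on the menu. Replace her infinite capacities by $2\beta$ times the sum of her maximal values. She is then doubly safe, and her function $\mathrm{opt}_\beta$ agrees with that of $R$ on all demand vectors that can occur. Every access arc is contractual, with the identity conversion, and feeds an adder of its own. Thus the flow $x_{k,P}$ of demand $k$ on path $P$ is carried.

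We construct the contracts that generate the demands round by round. Suppose that the flows $x_{k,P}$ of all rounds before $t$ are known. Their sums define a known state for each of the $T+1$ players. For every coordinate $x$ of every one of these states, form the $J$ numbers

$$[x/\delta-j],\qquad j=0,\dots,J-1.\tag{4}$$

Apply a single circuit $\rho$ from Lemma 3 to all these numbers, for all the players together. The estimate of $x$ is $\delta$ times the sum of its $J$ outputs.

For each player, feed her outputs from rounds $1,\dots,t$ to a Boolean circuit that forms the estimates by counting and then applies the adversary's circuit for round $t$. It has one output $b$ for each request on the menu, indicating whether that request is chosen. Extend the circuit to inputs in $[0,1]$ by reading its gates as $\min$, $\max$ and $1-x$. By Lemma 4(i), each $b$ is known.

Use Lemma 4(ii) to generate from $b$ the corresponding demand $k$ of round $t$. Since

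$$-x_{k,P}=\sum_{P'\ne P}x_{k,P'}-d_k$$

and all terms on the right are carried, the flows of round $t$ are known. This holds whether or not $b$ is fractional, so the construction can continue. The final instance is safe and has polynomial size.

Consider a solution. Suppose that in every round the output of $\rho$ has at most one fractional coordinate. There are $T$ rounds and $T+1$ players, so some player receives only Boolean values.

We claim, by induction on the round, that her flows form a play against the adversary. Her state coordinates are at most $Tq_{\max}\le J\delta$, so the numbers (4) sum to $x/\delta$. At most one of them is fractional, and $\rho$ preserves the others. Her estimates are therefore within $\delta$ of her state. By Lemma 4(ii), the demand chosen by the adversary has its full value, and her other demands of that round are zero. This proves the claim.

Since the adversary wins, her final state is not good. This contradicts her being $(\alpha,\beta)$-optimal. Hence in some round $\rho$ has two fractional outputs. We compute its input from the solution and apply Lemma 3(ii). □

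For fixed $R$, $\alpha$ and $\beta$, the adversary of Lemma 2 is a fixed finite object. Proposition 1 therefore proves Theorem 3(b). □

## 4 Results on thresholds

A *link* is an arc from a node of its own to a common sink. The types in this section have $n$ links of cost 0 and one *backup* link of cost 1 and infinite capacity. A kind is given by a set $S$ of cost-zero links, and its list consists of these links and the backup. All instances in this section are ordinary instances of MMFP.

### 4.1 The logarithmic factor is necessary

**Theorem 4** *For every fixed $\alpha\ge1$, problems (P1) and (P2) with $\beta=\frac13\log_2m$ are PPAD-hard on the instances of Theorem 2. This holds even if $W\le m^2$ and the size of the whole instance is polynomial in $m$.*

*Proof* Given an instance of BROUWER, take the least even $h$, above a suitable constant, such that $n=2^h$ is at least its size. Put $\beta'=h/2$, and give the $n$ links capacity $\beta'$. Identify them with the leaves of a complete binary tree. Each node $v$ defines a kind, whose set $S_v$ consists of the leaves below $v$. The menu has one request for each node, of size $|S_v|/2$ for an inner node and 1 for a leaf.

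The adversary has $h+1$ rounds and precision $\delta=1/(2h(h+1))$. It first requests the root. In each later round it requests the child of the previous node whose links have the larger estimated average load.

The resulting demands have $\mathrm{opt}_{\beta'}=0$. Indeed, we can spread each inner request over the child that was not chosen, and put the last request on its leaf. Every link then has load 1. So a good final state does not use the backup.

Suppose that the backup is unused. Each inner request raises the average load of its set by $\frac12$. The load of a link is a sum of $h+1$ state coordinates, so passing to the chosen child lowers the average by at most $(h+1)\delta$. The last link thus has load at least

$$\frac h2+1-h(h+1)\delta>\beta' .$$

This exceeds its capacity. Hence the adversary wins for $(\alpha,\beta')$, and its size is polynomial in $n$.

Apply Proposition 1. The nonelementary players are doubly safe and have integer data. They have $m$ arcs each, where $n\le m=O(nh^2)$, and $W\le hm\le m^2$. For large $h$ we have $\frac13\log_2m\le\beta'$, so every $(\alpha,\frac13\log_2m)$-equilibrium is an $(\alpha,\beta')$-equilibrium. □

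For doubly safe networks with polynomially bounded integer data, Theorems 2 and 4 determine the best $\beta$ for (P1) and (P2) up to a constant factor, for every fixed $\alpha>1$.

### 4.2 An exact threshold

Let $R_n$ be the type with $n$ links of capacity 1, the backup, and one kind for every nonempty set of links. Write $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 5** *Fix $n\ge2$ and rational numbers $\alpha>1$ and $\beta\ge1$. For $R_n$-instances, (P1) and (P2) are solvable in polynomial time if $\beta>H_n$, and PPAD-hard if $\beta<H_n$.*

*Proof* We apply Theorem 3. First let $\beta<H_n$. Start with the set of all links, and repeatedly request $1/\beta$ units for the current set and then delete a least loaded link from it. Each request fits on the link deleted after it, so $\mathrm{opt}_\beta=0$ and a competitive algorithm cannot use the backup. Deletions do not lower the average load of the current set. The last link therefore has load at least $H_n/\beta>1$, so no $(\alpha,\beta)$-competitive algorithm exists.

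It remains to give a $(1,H_n)$-competitive algorithm. Maintain a level for each link, and pour each request continuously into the lowest links of its set. Whatever is poured above level 1 is actually sent on the backup.

Take an optimal routing for the capacities $1/H_n$, and reduce each request to the amount that this routing sends on the cost-zero links. Let $L_1\ge\dots\ge L_n$ be the levels obtained by pouring the reduced requests. Put $L_{n+1}=0$ and $A_k=(L_1+\dots+L_k)/k$.

A request that pours anything above level $L_{k+1}$ has all its links among the first $k$. Such requests total at most $k/H_n$, so $A_k-L_{k+1}\le1/H_n$. Hence $A_n\le1/H_n$ and

$$A_k-A_{k+1}=\frac{A_k-L_{k+1}}{k+1}\le\frac1{(k+1)H_n}\qquad(k<n).$$

Summing gives $L_1=A_1\le1$.

The levels after a request are nondecreasing functions of its size and of the previous levels. So the original requests produce levels at least $L_j$, and the algorithm sends at least $\sum_jL_j$ on the cost-zero links. Its cost is therefore at most $\mathrm{opt}_{H_n}$. □

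### 4.3 Spare capacity is needed

**Proposition 2** *For all fixed rational $\alpha,\beta\ge1$, it is PPAD-hard to find an $(\alpha,\beta)$-equilibrium of a safe instance with piecewise linear conversions.*

*Proof* We reduce from PURE-CIRCUIT, which is PPAD-complete [9]. Its variables take values in $\{0,1,\bot\}$, each is the output of exactly one gate, and the variables of a gate are distinct. A NOR gate must output 1 if both inputs are 0, and 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and both must equal the input if it is Boolean.

An *inverter* with thresholds $0\le\theta_0<\theta_1\le1$ is a player with a normal demand of value 1. This demand has an arc of cost 1 and capacity 1, and a disjoint path of cost 0 and capacity $2\beta$. The flow that it sends on the latter path is the *output*, which is read by contractual arcs at the end of the path. Each *input* is the output of another inverter, and it induces a demand between the ends of a separate earlier arc of the path. The conversion is the identity on $[0,\theta_0]$, rises linearly to $2\beta$ at $\theta_1$, and is constant afterwards.

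The player is safe. If all her inputs are at most $\theta_0$, then $\mathrm{opt}_\beta=0$, so her output is 1. If some input is at least $\theta_1$, then the path is blocked and her output is 0.

Read fractional outputs as $\bot$. A NOR gate is an inverter with thresholds $(0,1)$. A PURIFY gate consists of inverters with thresholds $(0,\frac12)$ and $(\frac12,1)$, each followed by one with thresholds $(0,1)$. Every $(\alpha,\beta)$-equilibrium satisfies all the gates. □

*Remark.* Theorems 1 and 2 apply to linear instances, and (P2) shows that the guarantee they give each player cannot in general be improved. The reduction for (P2), however, uses the exact optimality of the valves. We do not know whether linear instances with doubly safe players and polynomially bounded integer data admit an $(O(1),O(1))$-equilibrium in polynomial time.
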